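# One Tie Suffices: A Short Proof That the Banzhaf Value Has the Largest Safety Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Data values are computed from noisy performance scores, and their rankings are useful only if they survive that noise. Wang and Jia (2023) measured this robustness by the *safety margin* and proved that the Banzhaf value maximizes it among all semivalues. Their proof computes the margin of a general semivalue and then optimizes over its weights. We show that neither step is needed. One explicit perturbation forces a tie under every semivalue at once, and one application of the Cauchy–Schwarz inequality shows that the Banzhaf value withstands all smaller perturbations. The argument uses only the symmetry axiom, so it also covers nonlinear value notions. It gives the optimal Euclidean margin as $\tau2^{(n-3)/2}$, correcting the published constant $\tau 2^{n/2-1}$ by a factor of $\sqrt2$.

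## 1 Introduction

Data valuation scores training points by their contribution to a learned model, for example in order to decide which points to discard. The standard scores come from cooperative game theory. They include the Shapley value (Ghorbani and Zou, 2019; Jia et al., 2019) and the larger family of semivalues (Kwon and Zou, 2022). All are computed from the performance of models trained on subsets of the data, so randomness in training can change the resulting ranking.

Wang and Jia (2023) asked which semivalue tolerates the most noise before a well-separated pair of points loses its order. Their main result (Theorem 4.6 there) is that the Banzhaf value does. Theirs is the only proof of this result that we know of. This paper gives a simpler one, with the following contributions.

<u>**A proof without weights.**</u> We replace the analysis of general semivalues by a single example. What remains is a direct estimate for the Banzhaf value. The complete proof is Appendix C.1, and its only outside ingredient is the Cauchy–Schwarz inequality.

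<u>**Optimality beyond semivalues.**</u> The example applies to every value notion that treats interchangeable points equally. Giving up linearity or the dummy player axiom therefore cannot improve the margin.

<u>**The exact constant.**</u> The published margins are too large by a common factor of $\sqrt2$, which does not affect their comparison. We prove the theorem with the correct constant. We also identify a measure of noise for which the published constant is exact.

## 2 Background: From Semivalues to the Safety Margin

This section recalls the framework of Wang and Jia (2023).

**Set-up.** Let $N=\{1,\dots,n\}$ index the training points, with $n\ge2$. A *utility function* is a map $U:2^N\to\mathbb R$. We treat it as a vector, with
$$\langle U,V\rangle=\sum_{S\subseteq N}U(S)V(S),\qquad \|U\|=\langle U,U\rangle^{1/2}.$$
A *value notion* $\phi$ assigns a real number $\phi(i;U)$ to each point $i$ and utility $U$. We write $S\cup i$ for $S\cup\{i\}$.

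**Semivalues.** A *semivalue* is a value notion with three properties.

- *Symmetry:* $\phi(i;U)=\phi(j;U)$ whenever $U(S\cup i)=U(S\cup j)$ for every $S\subseteq N\setminus\{i,j\}$.
- *Dummy player:* $\phi(i;U)=c$ whenever $U(S\cup i)-U(S)=c$ for every $S\subseteq N\setminus\{i\}$.
- *Linearity:* $\phi(i;U)$ is linear in $U$.

Semivalues are often presented through normalized weights $w$ (Dubey, Neyman and Weber, 1981), as
$$\phi(i;U)=\frac1n\sum_{S\subseteq N\setminus\{i\}}w(|S|+1)\,[U(S\cup i)-U(S)].$$
We do not need this representation. A reader who takes it as the definition can check symmetry directly, for weights of any sign: if exchanging $i$ and $j$ preserves $U$, it turns the sum for $i$ into the sum for $j$.

**Banzhaf Value.** The Banzhaf value (Banzhaf, 1965) is the semivalue
$$\phi_{\rm banz}(i;U)=2^{1-n}\sum_{S\subseteq N\setminus\{i\}}[U(S\cup i)-U(S)].\tag{1}$$

**Safety Margin.** Put $D_{i,j}(U;\phi)=\phi(i;U)-\phi(j;U)$.

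**Definition 2.1** (Distinguishability; Wang and Jia, 2023). For $\tau>0$ and $i\ne j$, let $\mathcal U^{(\tau)}_{i,j}$ be the set of utilities $U$ with the following property. For each $s\in\{0,\dots,n-2\}$, the average of $U(S\cup i)-U(S\cup j)$ over the sets $S\subseteq N\setminus\{i,j\}$ of size $s$ is at least $\tau$.

**Definition 2.2** (Safety margin; Wang and Jia, 2023).
$$\mathtt{Safe}(\tau;\phi)=\inf\Big\{\|U-\widehat U\|\ :\ i\ne j,\ \ U\in\mathcal U^{(\tau)}_{i,j},\ \ D_{i,j}(U;\phi)\,D_{i,j}(\widehat U;\phi)\le0\Big\}.$$

As in the original definition, a tie counts as a loss of order. Wang and Jia multiply $D_{i,j}$ by $n$, which changes no sign. We write an infimum because we allow arbitrary $\phi$.

## 3 Noise Can Make Two Points Interchangeable

Consider a training set with two points. Under $U$, point 1 is worth $\tau$ and point 2 is worth nothing. Under $\widehat U$, they share that worth equally.

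| $S$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| $U(S)$ | $0$ | $\tau$ | $0$ | $\tau$ |
| $\widehat U(S)$ | $0$ | $\tau/2$ | $\tau/2$ | $\tau$ |

Here $U\in\mathcal U^{(\tau)}_{1,2}$, and every symmetric value notion ties the two points under $\widehat U$. Its margin is therefore at most $\|U-\widehat U\|=\tau/\sqrt2$.

The same construction works for any $n$ if the remaining points are worthless. It bounds the margins of all semivalues without computing any of them. Only one question is left: *does the Banzhaf value withstand every smaller perturbation?*

## 4 One Tie Suffices: Optimality of the Banzhaf Value

The answer is yes. We state the main theorem first, followed by three by-products of its proof.

### 4.1 No Symmetric Value Notion Has a Larger Margin

**Theorem 4.1.** *Let $n\ge2$ and $\tau>0$. Every symmetric value notion $\phi$, and in particular every semivalue, satisfies*
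$$\mathtt{Safe}(\tau;\phi)\ \le\ \tau\,2^{(n-3)/2}\ =\ \mathtt{Safe}(\tau;\phi_{\rm banz}).$$

**Intuition.** There are $2^{n-2}$ sets containing $i$ but not $j$, and equally many containing $j$ but not $i$. Moving each of their scores by $\tau/2$ can erase a uniform gap of $\tau$, after which no symmetric rule can separate the two points. The Banzhaf value ranks $i$ and $j$ by comparing the mean scores of these two families. The cheapest way to close a gap between two such means is exactly this uniform shift. The proof is in Appendix C.1.

**Remark 4.2. The published constant needs a correction.** Wang and Jia state the optimal margin as $\tau2^{n/2-1}$. For $n=2$ this equals $\tau$, which the example of Section 3 rules out. Appendix B locates the missing factor. The published number becomes exact if, for the pair $(i,j)$, the noise $x=U-\widehat U$ is measured on score *differences*:
$$\|x\|_{i,j}^2=\sum_{S\subseteq N\setminus\{i,j\}}[x(S\cup i)-x(S\cup j)]^2.$$
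With this measure, Theorem 4.1 holds with the constant $\tau2^{n/2-1}$, by the same proof (Appendix C.2).

**Remark 4.3. The usual restrictions on utilities do not change Theorem 4.1.** The lower bound holds for all real utilities. The upper bound uses just two, which are additive, monotone, zero on $\emptyset$, and valued in $[0,\tau]$. Hence $U$ and $\widehat U$ may be required to have any of these properties. In particular, the theorem holds for $[0,1]$-valued utilities when $\tau\le1$. When $\tau>1$, no such utility belongs to $\mathcal U^{(\tau)}_{i,j}$.

### 4.2 By-products of the Argument

The following results concern unrestricted real utilities and are not needed for Theorem 4.1. They are proved in Appendix C.3.

Wang and Jia observe that every semivalue with $w(k)+w(k+1)$ constant is also optimal. The maximizers can be described without weights, and they all produce the same ranking.

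**Theorem 4.4.** *A semivalue $\phi$ has margin $\tau2^{(n-3)/2}$ if and only if $D_{i,j}(U;\phi)=D_{i,j}(U;\phi_{\rm banz})$ for all $i,j,U$.*

Optimality does not depend on choosing the Euclidean norm.

**Theorem 4.5.** *In Definition 2.2, use any norm invariant under permutations of the $2^n$ coordinates. The Banzhaf value still has the largest margin among symmetric value notions. For the $\ell_p$-norm, $1\le p\le\infty$, this margin is $\tau2^{(n-1)/p-1}$.*

Wang and Jia also show, by an eigenvalue computation, that the Banzhaf value has the smallest Lipschitz constant among semivalues (their Appendix C.4). Here too, one example replaces the optimization over weights.

**Theorem 4.6.** *Suppose that $\phi$ satisfies the dummy player axiom and that $\|\phi(\cdot\,;U)-\phi(\cdot\,;\widehat U)\|_2\le L\|U-\widehat U\|$ for all $U,\widehat U$. Then $L\ge2^{1-n/2}$. The Banzhaf value attains this bound.*

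## 5 Comparison with the Original Proof

The table lists the steps of the original argument (Wang and Jia, 2023, Lemma C.1 and the proof of Theorem 4.6) and what becomes of each.

| Original proof | Present proof |
|---|---|
| Represent a general semivalue by weights $w$ | Not needed |
| Expand $D_{i,j}$ in the sums $w(k)+w(k+1)$ | Only the unweighted identity (2) |
| Find the distance to a tie for every $w$ and $U$, using a rank-one quadratic form | One inequality, (3), for the Banzhaf value |
| Minimize over $U$ to get a ratio of binomial sums for every $w$ | One example, independent of $\phi$ |
| Maximize that ratio over $w$ by a second Cauchy–Schwarz inequality | Not needed |

Inequality (3) is the Banzhaf case of Wang and Jia's distance estimate, and we prove it directly. The new step is the common example. It makes the general case of that estimate unnecessary, together with the optimization that follows it.

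## 6 Limitation and Future Work

Our proof determines the optimal margin without computing the margins of suboptimal semivalues. For the exact margin of the Shapley value, one still needs Wang and Jia's calculation, with the correction in Appendix B. Theorem 4.5 also treats all subsets alike. It would be interesting to know whether a single example still identifies the best value notion when the cost of perturbing $U(S)$ depends on $|S|$.

## Appendix A: Extended Related Work

**The Safety Margin and Its Variants.** The definition of the margin and the optimality of the Banzhaf value among semivalues are due to Wang and Jia (2023). Chhablani et al. (2024) carry the result over to thresholded utilities, citing the original theorem for optimality. F. Wang et al. (2025, Appendix B.6) adapt the original quadratic-form calculation to coalitions of bounded size.

**Other Notions of Robustness.** Li and Yu (2023) introduce a Kronecker noise model under which the most robust semivalue is a weighted Banzhaf value. Lin, Covert and Lee (2023) bound the spectral norms of linear attribution methods, including the bound of Theorem 4.6 for semivalues with nonnegative weights. Tamine et al. (2025) study how rankings respond to the choice of utility.

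**Nonlinear Value Notions.** Li et al. (2026) study nonlinear attributions, including the egalitarian least core, which is the point of smallest Euclidean norm in the least core. This point is unique, so it is preserved by exchanging two interchangeable players. Theorem 4.1 therefore applies to it.

**Classical Ingredients.** The Banzhaf values of $U$ are, up to scaling, its degree-one Fourier coefficients, or equivalently the slopes of its best affine approximation (Hammer and Holzman, 1992; see also O'Donnell, 2014). This is the inner-product formula that we rederive before (2). Defeating all procedures with one ambiguous input is also a standard idea, familiar from two-point lower bounds in statistics (Tsybakov, 2009, Chapter 2) and from the half-distance limit on error correction.

## Appendix B: Further Discussion about the Constant

The proof of Lemma C.1 in Wang and Jia (2023) works in the Euclidean norm and writes the scaled value difference as $a^{T}U$. For each $S\subseteq N\setminus\{i,j\}$, the vector $a$ has the entry $f(S)=w(|S|+1)+w(|S|+2)$ at $S\cup i$ and the entry $-f(S)$ at $S\cup j$. Hence
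$$a^Ta=2\sum_{S\subseteq N\setminus\{i,j\}}f(S)^2.$$
The subsequent expansion there omits the factor $2$. The margins in their Theorems 4.4 and 4.6 should therefore be divided by $\sqrt2$. The ratios between these margins are unchanged.

## Appendix C: Proofs

- Appendix C.1 contains the whole proof of the main theorem.
- Appendix C.2 recovers the published constant for noise measured on differences.
- Appendix C.3 proves the by-products.

### C.1 Proof of the Main Theorem

**Theorem 4.1** (restated). *For $n\ge 2$, $\tau>0$ and every symmetric $\phi$,*
$$\mathtt{Safe}(\tau;\phi)\le\tau2^{(n-3)/2}=\mathtt{Safe}(\tau;\phi_{\rm banz}).$$

*Proof.* Let $e_i(S)=\mathbf 1[i\in S]$. Take any $i\ne j$ and put $h=e_i-e_j$. Then $h$ is $\pm1$ on the $2^{n-1}$ sets containing exactly one of $i,j$ and is zero elsewhere, so $\|h\|=2^{(n-1)/2}$.

*Upper bound for every symmetric $\phi$.* Let
$$U_0=\tau e_i,\qquad \widehat U_0=\tfrac\tau2(e_i+e_j).$$
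For every $S\subseteq N\setminus\{i,j\}$ we have $U_0(S\cup i)-U_0(S\cup j)=\tau$ and $\widehat U_0(S\cup i)=\widehat U_0(S\cup j)$. Thus $U_0\in\mathcal U^{(\tau)}_{i,j}$, and $D_{i,j}(\widehat U_0;\phi)=0$ by symmetry. Therefore
$$\mathtt{Safe}(\tau;\phi)\le\|U_0-\widehat U_0\|=\tfrac\tau2\|h\|=\tau2^{(n-3)/2}.$$

*Matching lower bound for the Banzhaf value.* In (1), each score $U(S)$ occurs once, with a plus sign if $i\in S$ and a minus sign otherwise. So $\phi_{\rm banz}(i;U)=2^{1-n}\langle2e_i-1,U\rangle$. Subtracting the same formula for $j$ gives
$$2^{n-2}D_{i,j}(U;\phi_{\rm banz})=\langle h,U\rangle=\sum_{S\subseteq N\setminus\{i,j\}}[U(S\cup i)-U(S\cup j)].\tag{2}$$
In particular $\phi_{\rm banz}$ is symmetric, so the upper bound applies to it.

If $U\in\mathcal U^{(\tau)}_{i,j}$, the $2^{n-2}$ summands in (2) average at least $\tau$ for each size of $S$. Hence $\langle h,U\rangle\ge\tau2^{n-2}>0$. Any $\widehat U$ that ties or reverses the pair has $\langle h,\widehat U\rangle\le0$. By Cauchy–Schwarz,
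$$\tau2^{n-2}\ \le\ \langle h,U-\widehat U\rangle\ \le\ 2^{(n-1)/2}\,\|U-\widehat U\|.\tag{3}$$
Thus $\|U-\widehat U\|\ge\tau2^{(n-3)/2}$. ∎

### C.2 Noise Measured on Score Differences

We prove the last claim of Remark 4.2. For $x=U_0-\widehat U_0$, all $2^{n-2}$ differences $x(S\cup i)-x(S\cup j)$ equal $\tau$. So $\|x\|_{i,j}=\tau2^{n/2-1}$, which gives the upper bound.

For any $x$, the sum of these differences is $\langle h,x\rangle$, so Cauchy–Schwarz gives $\langle h,x\rangle\le2^{n/2-1}\|x\|_{i,j}$. Combined with the first inequality in (3), this gives $\|U-\widehat U\|_{i,j}\ge\tau2^{n/2-1}$ for the Banzhaf value. ∎

### C.3 Proofs of Theorems 4.4, 4.5 and 4.6

We keep the notation of Appendix C.1.

*Proof of Theorem 4.4.* The margin depends only on the functions $D_{i,j}$, so the condition is sufficient.

Conversely, let $\phi$ be an optimal semivalue and fix $i\ne j$. By linearity, $D_{i,j}(U;\phi)=\langle a,U\rangle$ for some vector $a$. The dummy player axiom gives $\langle a,U_0\rangle=\tau$, so $a\ne0$.

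Every point of the hyperplane $a^\perp$ ties the pair, and so lies at distance at least $\tau2^{(n-3)/2}$ from $U_0$. The point $\widehat U_0\in a^\perp$ attains this distance. It is therefore the orthogonal projection of $U_0$ onto $a^\perp$, and $a$ is parallel to $U_0-\widehat U_0=\frac\tau2h$. Since $\langle h,U_0\rangle=\tau2^{n-2}$, we get $a=2^{2-n}h$. The claim follows from (2). ∎

*Proof of Theorem 4.5.* Denote the norm by $\|\cdot\|_*$. By invariance, $\|h\|_*$ is the same for all pairs $i\neq j$. The example $U_0,\widehat U_0$ bounds the margin of every symmetric $\phi$ by $\frac\tau2\|h\|_*$.

For the lower bound, take $U,\widehat U$ as in (3) and put $x=U-\widehat U$. Let $\alpha$ and $\beta$ be the means of $x$ on $\{h=1\}$ and $\{h=-1\}$. Each family has $2^{n-2}$ members, so the first inequality in (3) says that $\alpha-\beta\ge\tau$.

Obtain $y$ from $x$ by replacing its entries on these families with $\alpha$ and $\beta$ respectively. Then $y$ is the average of $x$ over all permutations within the two families, so $\|y\|_*\le\|x\|_*$. Exchanging the two families gives a permutation $y'$ of $y$ with $y-y'=(\alpha-\beta)h$. Hence
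$$\tau\|h\|_*\le\|y-y'\|_*\le2\|x\|_*.$$
The Banzhaf margin is therefore $\frac\tau2\|h\|_*$. Finally, $\|h\|_p=2^{(n-1)/p}$. ∎

*Proof of Theorem 4.6.* Take $U=e_1$ and the constant utility $\widehat U\equiv\frac12$. The dummy player axiom gives $\phi(1;U)=1$ and $\phi(1;\widehat U)=0$. Since $\|U-\widehat U\|=2^{n/2-1}$, we have $L\ge2^{1-n/2}$.

The vectors $v_i=2^{-n/2}(2e_i-1)$ are orthonormal, and $\phi_{\rm banz}(i;x)=2^{1-n/2}\langle v_i,x\rangle$. Bessel's inequality, applied to $x=U-\widehat U$ for arbitrary $U,\widehat U$, shows that the Banzhaf value attains the bound. ∎
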